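# How Many Steps Back? Sharp Rates for Representation Learning in RL without a Rank Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** A low-rank MDP is defined by a dimension $d$ and by norm bounds on its two embeddings. The norm bounds are usually treated as a normalization. We determine the sample complexity of representation learning when they are the only structure left. With Euclidean norm bound $B$, $A$ actions, a model class $\mathcal M$ and unrestricted rank, the minimax number of transitions is
$$\widetilde\Theta\!\left(\frac{B^2A^{3/2}\ln|\mathcal M|}{(1-\gamma)^2\epsilon^2}\right).$$
The exponent $3/2$ comes from the geometry of the norm. We find the exponents of $B$ and $A$ for every infinite-dimensional Banach feature space. They depend only on the cotype index $p$ of the dual space, and for integer $p$ they are $p$ and $(p+1)/2$. The upper bounds rest on a sharp inequality that steps back about $p$ transitions, where the analysis of Rep-UCB steps back one. They are attained by an algorithm that accesses $\mathcal M$ only through maximum likelihood estimation.

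## 1 Introduction

Low-rank MDPs are a standard model of representation learning in Reinforcement Learning (RL). The transition factorizes as $P(s'\mid s,a)=\langle\mu(s'),\phi(s,a)\rangle$, and the learner knows neither factor. The definition used by Uehara, Zhang and Sun (2022) makes two demands. The factors lie in $\mathbb R^d$, and they satisfy $\|\phi\|_2\le1$ and $\|\int\mu g\|_2\le\sqrt d$ for every $g$ with values in $[0,1]$.

That paper treats the second demand as a normalization. It is used in the *one-step back inequality*, which bounds an expectation at the current state through the feature of the preceding state-action pair. Stepping back once costs one factor of $A$, and the optimal sample complexity is now known to be linear in $dA$ (Huang and Cheng, 2026).

If the embedding is very wide, the dimension gives no useful bound and only the norms remain. We ask:

> *With only the norm bounds, how many steps back must one go, and what do those steps cost?*

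The answer depends on the norm. Define
$$\alpha(p)=\max_{t\in\{0,1,2,\dots\}}\Big\{t-\frac{t(t+1)}{2p}\Big\}.$$
The maximum is attained at $t=\lceil p\rceil-1$, and $\alpha(p)=(p-1)/2$ for integer $p$. When the dual of the feature space has cotype $p$ and no better, about $p$ steps are needed, and the sample complexity scales as $B^pA^{1+\alpha(p)}$. Features bounded in $\ell_2$, $\ell_{3/2}$ and $\ell_{4/3}$ therefore cost $A^{3/2}$, $A^2$ and $A^{5/2}$, respectively.

| Method | Setting | Sample complexity | Tight | Computation |
|---|---|---|---|---|
| Rep-UCB (Uehara et al., 2022) | rank $d$ | $d^4A^2H^3$ | no | MLE, polynomial planning |
| Huang and Cheng (2026) | rank $d$ | $dA$ | yes | MLE, polynomial planning |
| **Rep-Back** | Euclidean, $B\le\sqrt d\le\infty$ | $\min\{B\sqrt d\,A,\ B^2A^{3/2}\}$ | yes | MLE, nonconvex planning |
| **Rep-Back** | optimal dual cotype $p$, any rank | $B^pA^{1+\alpha(p)}$ | yes | MLE, nonconvex planning |

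*Table 1: Number of transitions in units of $H^2\ln|\mathcal M|/\epsilon^2$, where $H=1/(1-\gamma)$, up to logarithms. The second row is a finite-horizon result, rescaled to total reward at most one.*

**Our contributions.**

1. We prove a $k$-step back inequality with the optimal powers of $B$ and $A$, and show that fewer than $p$ steps give no bound.
2. We give an algorithm, Rep-Back, that attains the rates in Table 1. It calls $\mathcal M$ only through maximum likelihood estimation (MLE). We do not claim that its planning step runs in polynomial time.
3. We prove lower bounds that match jointly in $B$, $A$, $H$, $\epsilon$ and $\ln|\mathcal M|$, and also in $d$ in the Euclidean case.

## 2 Related Work

**Low-rank MDPs.** Flambe (Agarwal et al., 2020) introduced the MLE-oracle setting, and Rep-UCB and RAFFLE (Cheng et al., 2023) improved its sample complexity. Huang and Cheng (2026) obtained the optimal rate in terms of the rank, and theirs is the closest work. Our Euclidean rate agrees with theirs at $B=\sqrt d$, is smaller for $B\ll\sqrt d$, and stays finite at $d=\infty$. Two of our devices appear in their paper: constraining a bonus by fitted expectations on past data, and letting the agent wait for a favorable context in the lower bound.

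**Coverage and large feature spaces.** Xie et al. (2023) showed that online RL is tractable when one measure of small mass dominates all occupancies; see also Amortila et al. (2024). We use their potential argument. Our task is to find the exact size of that measure. Golowich et al. (2024) study $\ell_1$-bounded linear MDPs, whose stronger summability condition on $\mu$ gives domination after one step. Guarantees for kernel MDPs, such as those of Yang et al. (2020), depend on an effective dimension or information gain.

**Banach space theory.** Our Euclidean argument is a version, with actions, of the little Grothendieck theorem and of Pietsch's (1967) results on factoring and composing summing operators. The general argument is modeled on weak-type factorization (Pisier, 1986) and real interpolation. Both proofs below are self-contained. The lower bound for general spaces uses the theorem of Maurey and Pisier (1976).

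## 3 Preliminaries

We consider a discounted MDP with state space $\mathcal S$, $A\ge2$ actions and unknown transition $P^\star$. The reward $r\ge0$ and the initial distribution $d_0$ are known. The state space is finite, and no bound depends on its size. Every policy has value at most $1$ from every state. We write $V^\pi$ for the value from $d_0$ and $V^\star$ for the optimal value. The learner may reset to $d_0$ at any time, and we count transitions.

We write $z=(s,a)$. Measures are nonnegative. For a measure $x$, its mass is $|x|$, and $x(g)=\sum xg$. For a policy $\pi$, set
$$(xP^\pi)(s')=\sum_{s,a}x(s)\pi(a\mid s)P^\star(s'\mid s,a).$$
The notation $\widetilde O$ hides constants depending on the feature space and on $p$, and polylogarithmic factors in $B$, $A$, $H$, $1/\epsilon$ and $\ln(|\mathcal M|/\delta)$.

**Definition 1 (Normalized MDP).** Let $X$ be a real Banach space. A transition $P$ is *$(X,B)$-normalized* if $P(s'\mid z)=\langle\mu(s'),\phi(z)\rangle$ with $\phi(z)\in X$ and $\mu(s')\in X^*$, where
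$$\|\phi(z)\|\le1,\qquad \Big\|\sum_s\mu(s)g(s)\Big\|\le B\quad\text{for all }g:\mathcal S\to[0,1].$$

Taking $g=1$ shows that $B\ge1$. The low-rank MDPs of Uehara et al. are the case $X=\ell_2^d$, $B=\sqrt d$. Another example, with $X=L_{p/(p-1)}(q)$, is any transition whose densities with respect to a distribution $q$ have norm at most $B$ in that space.

The space $X^*$ has *cotype $p\ge2$* with constant $c_X$ if, for all $y_1,\dots,y_n\in X^*$ and independent random signs $\varepsilon_i$,
$$\Big(\sum_i\|y_i\|^p\Big)^{1/p}\le c_X\Big(\mathbb E\Big\|\sum_i\varepsilon_iy_i\Big\|^2\Big)^{1/2}.$$
Let $p(X)\in[2,\infty]$ be the infimum of such $p$. For $X=\ell_u$ with $1<u<\infty$, the infimum is attained and equals $\max\{2,u/(u-1)\}$.

**Function approximation and oracle.** The learner has a finite class $\mathcal M$ of transitions that contains $P^\star$. The MLE oracle returns a member of $\mathcal M$ that maximizes the likelihood of the observed transitions. For the upper bounds, only $P^\star$ needs to be normalized.

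## 4 Representation Learning without a Rank Bound

### 4.1 Algorithm

Like Rep-UCB, the algorithm fits a model, sets a bonus and plans. It measures coverage by asking the fitted model to predict each past state-action pair from the pair observed $k$ steps earlier.

Let $z_{i,t}$ be the pair at step $t$ of episode $i$, in which the policy $\pi_i$ was played. For a model $P$, let $x^P_{i,t}$ be the law of the pair reached after $k$ transitions of $P$, starting at $z_{i,t-k}$ and following $\pi_i$. If $t<k$, use $t$ transitions from $d_0$ instead.

**Algorithm 1 (Rep-Back).** *Input:* lag $k$, episode length $L$, radius $\lambda$, number of episodes $N$.

For $n=1,\dots,N$:

1. Let $\hat P_n$ be the MLE on all transitions observed so far.
2. Set $\hat\nu_n=\sum_{i<n}\sum_{t<L}x^{\hat P_n}_{i,t}$.
3. For a bonus $b$ with values in $[0,1]$, let $\hat V_b$ be the unique solution of
$$\hat V_b(s)=\min\Big\{1,\ \max_a\,(r+b+\gamma\hat P_n\hat V_b)(s,a)\Big\}.$$
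Choose $b_n$ to maximize $d_0(\hat V_b)$ subject to $\hat\nu_n(b^2)\le\lambda$.
4. Let $\pi_n$ be greedy for $r+b_n+\gamma\hat P_n\hat V_{b_n}$, and run it for $L$ steps from $d_0$.

*Return* the uniform mixture $\hat\pi$ of $\pi_1,\dots,\pi_N$.

Step 3 enforces optimism at the initial distribution, as in Zanette et al. (2020). It is a nonconvex problem inside the fitted model and does not involve $\mathcal M$.

### 4.2 Analysis

**Theorem 2 (PAC bound for Rep-Back).** Let $P^\star$ be $(X,B)$-normalized and let $\epsilon,\delta\in(0,1)$. Set
$$L=\lceil H\ln(2/\epsilon)\rceil,\qquad \beta=\ln\frac{(k+2)|\mathcal M|}{\delta},\qquad \lambda=16k(k+1)^2\beta .$$
With probability at least $1-\delta$, we have $V^\star-V^{\hat\pi}\le\epsilon$ after
$$NL=\widetilde O\!\left(\frac{\Gamma AH^2\ln(|\mathcal M|/\delta)}{\epsilon^2}\right)$$
transitions, in each of the following cases.

1. $X$ is a Hilbert space of dimension $d\le\infty$, $k=2$, and $\Gamma=\min\{B\sqrt d,\ B^2\sqrt A\}$.
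2. $X^*$ has cotype $p<\infty$, $k=\lfloor p\rfloor+1$, and $\Gamma=B^pA^{\alpha(p)}$.

**Highlight of the analysis.** Let $\mathcal Q_0$ be the set of all distributions on $\mathcal S$, and define
$$\mathcal Q_{j+1}=\{d_0\}\cup\{xP^\pi:x\in\mathcal Q_j,\ \pi\text{ any policy}\},\qquad C_j=\sum_s\sup_{x\in\mathcal Q_j}x(s).$$
By induction, $\mathcal Q_{j+1}\subseteq\mathcal Q_j$. The family $\mathcal Q_k$ contains the law of the state $k$ steps after any state-action pair. It also contains the laws of the first $k$ states of an episode.

*First*, in rank $d$ one has $C_1\le d+1$, so one step back is enough. Without a rank bound it is not.

**Proposition 3 (Fewer than $p$ steps do not suffice).** Let $X$ be infinite-dimensional with $p(X)<\infty$, and let $1\le k<p(X)$. Then $C_k$ is unbounded over $(X,16)$-normalized MDPs with two actions.

*Second*, further steps restore a bound that is free of the dimension.

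**Theorem 4 ($k$-step back inequality).** Let $P^\star$ be $(X,B)$-normalized.

1. If $X$ is a Hilbert space of dimension $d\le\infty$, then $C_2\le10\min\{B\sqrt d,\ B^2\sqrt A\}$.
2. Suppose $X^*$ has cotype $p$, and set $\bar B=2c_XB$. If $p$ is at distance $\tau>0$ from the nearest integer, then
$$C_{\lceil p\rceil}\le2\,(10p\bar B/\tau)^p\,A^{\alpha(p)}.$$
If $p$ is an integer, then $C_{p+1}\le c_p\,\bar B^pA^{\alpha(p)}\ln^{p+1}(8A\bar B)$, where $c_p$ depends only on $p$.

The exponent has a simple explanation. Cotype implies that one transition can steer the agent into a chosen one of $n$ disjoint sets with average probability at most $\bar Bn^{-1/p}$. So about $B^p$ sets can be selected reliably. Each further action multiplies the number of targets by $A$, but the $j$-th such step succeeds with probability only about $A^{-j/p}$. After $t$ steps there are $B^pA^t$ targets, each reached with probability $A^{-t(t+1)/(2p)}$. The product peaks at $B^pA^{\alpha(p)}$.

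Appendix A shows that no MDP does substantially better than this tree. Appendix B turns a bound on $C_k$ into Theorem 2.

## 5 Lower Bound

**Theorem 5 (Lower bound).** Let $B\ge20$, and suppose one of the following holds.

1. $X$ is a Hilbert space of dimension $d\in[B^2,\infty]$, $p=2$, and $\Gamma=\min\{B\sqrt d,\ B^2\sqrt A\}$.
2. $X$ is infinite-dimensional, $p=p(X)<\infty$, and $\Gamma=B^pA^{\alpha(p)}$.

There is $c>0$, depending only on $p$, with the following property. Let $H\ge p\log_2B$ and $\epsilon\le c\min\{1,HA^{-p}\}$, and let $m\ge(ABH)^{1/c}$ be an integer. Then there is a class $\mathcal M$ of $(X,B)$-normalized MDPs with $m\le|\mathcal M|\le m^2$, all sharing $\mu$, $r$ and $d_0$, such that any learner using at most
$$c\,\frac{\Gamma AH^2\ln|\mathcal M|}{\epsilon^2}$$
transitions returns an $\epsilon$-optimal policy with probability at most $1/4$ on some member of $\mathcal M$.

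Theorems 2 and 5 classify all infinite-dimensional feature spaces.

**Corollary 6.** Let $X$ be infinite-dimensional and let $p=p(X)$.

- If $p<\infty$, then in the range of Theorem 5 and for constant $\delta$, the minimax sample complexity is
$$B^{p+o(1)}A^{1+\alpha(p)+o(1)}\,H^2\ln|\mathcal M|/\epsilon^2$$
up to logarithmic factors. The $o(1)$ terms can be dropped when $X^*$ has cotype $p$.
- If $p=\infty$, no bound polynomial in $B$, $A$, $H$, $1/\epsilon$ and $\ln|\mathcal M|$ exists.

*Proof.* For $p<\infty$, apply Theorem 2 with cotypes decreasing to $p$, and use the continuity of $\alpha$.

For $p=\infty$, apply Lemma 12 with $\phi(z)=P(\cdot\mid z)$ and $\mu(s)=e_s$. It shows that every finite MDP is $(X,4)$-normalized. This includes the $A$-ary trees of depth $\lceil H\rceil$ in which one unknown leaf leads to a reward. They have $\ln|\mathcal M|=O(H\ln A)$ and require $\Omega(A^H)$ episodes at constant accuracy, since an episode checks one leaf (Krishnamurthy et al., 2016). ∎

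**Highlight of the analysis.** We build the tree of Section 4.2 and hide a contextual bandit at one of its leaves. The learner may discard contexts, and could try to concentrate its trials on the most plausible models. A second-moment calculation shows that it cannot do so when the class is large. It must therefore pay $\ln|\mathcal M|$ at a typical leaf. The proof is in Appendix C.

## 6 Conclusion

Without a rank bound, the norm determines the cost of representation learning. At the usual Euclidean scale, keeping $B=\sqrt d$ while allowing any rank multiplies the minimax rate by $\sqrt A$. For general norms, the exponents are explicit functions of the dual cotype. It remains open whether the same rates can be attained with polynomial-time planning.

## A Proof of the $k$-step back inequality

In this appendix, $P=P^\star$. Splitting a function into its positive and negative parts gives
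$$\Big\|\sum_s\mu(s)g(s)\Big\|\le2B\quad\text{whenever }|g|\le1. \tag{1}$$

### A.1 Hilbert spaces

Set $K=\sqrt{2\pi}\,B$. For a measure $w$ on state-action pairs, define $u_w(s')=\big(\sum_zw(z)P(s'\mid z)^2\big)^{1/2}$. We first show that
$$|u_w|\le K\sqrt{|w|}. \tag{2}$$
Let $\zeta=\sum_zg_z\sqrt{w(z)}\,\phi(z)$, with independent standard Gaussians $g_z$. Then $\langle\mu(s'),\zeta\rangle$ is a centered Gaussian with standard deviation $u_w(s')$. By (1),
$$\sqrt{2/\pi}\,|u_w|=\mathbb E\sum_{s'}|\langle\mu(s'),\zeta\rangle|\le2B\,\mathbb E\|\zeta\|\le2B\sqrt{|w|},$$
which is (2).

If $d<\infty$, the same calculation with a standard Gaussian vector $\zeta$ gives $\sum_{s'}\|\mu(s')\|\le K\sqrt d$. Since $P(s'\mid z)\le\|\mu(s')\|$, we get $C_2\le C_1\le1+K\sqrt d\le10B\sqrt d$.

Next, let $w$ maximize $|u_w|$ over probability distributions, and write $u=u_w$. The derivative of $|u_w|$ toward a point mass at $z$ is nonpositive. This forces $P(s'\mid z)=0$ wherever $u(s')=0$, and gives
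$$\sum_{s'}\frac{P(s'\mid z)^2}{u(s')}\le|u|\le K .$$
By convexity, every $x\in\mathcal Q_1\setminus\{d_0\}$ satisfies $\sum_sx(s)^2/u(s)\le K$.

For such $x$ and any $\pi$, Cauchy–Schwarz and $\sum_a\pi(a\mid s)^2\le1$ give
$$(xP^\pi)(s')\le\sqrt K\,\Big(\sum_{s,a}u(s)P(s'\mid s,a)^2\Big)^{1/2}.$$
The right side depends on neither $x$ nor $\pi$. By (2), its mass is at most $\sqrt K\cdot K\sqrt{AK}=K^2\sqrt A$.

In the same way, $(d_0P^\pi)(s')\le\big(\sum_{s,a}d_0(s)P(s'\mid s,a)^2\big)^{1/2}$, which has mass at most $K\sqrt A$. Hence $C_2\le1+K\sqrt A+K^2\sqrt A\le10B^2\sqrt A$. ∎

### A.2 Spaces of finite cotype

**Lemma 7.** For any pairs $z_1,\dots,z_n$, we have $\sum_s\max_iP(s\mid z_i)\le\bar Bn^{1-1/p}$.

*Proof.* Partition $\mathcal S$ into sets $G_i$ according to the maximizing index, and let $y_i=\sum_{s\in G_i}\mu(s)$. The sum is at most $\sum_i\|y_i\|\le n^{1-1/p}(\sum_i\|y_i\|^p)^{1/p}$. By (1), every signed sum of the $y_i$ has norm at most $2B$. Now apply cotype. ∎

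Call $\eta:(0,\infty)\to(0,\infty)$ a *profile* of a family $\mathcal Q$ if, for every real $n>0$, there is a measure $q_n$ with
$$|q_n|\le n\eta(n),\qquad |(x-q_n)_+|\le\eta(n)\quad\text{for all }x\in\mathcal Q .$$

**Lemma 8 (Arbitrary inputs).** The mixtures of the rows $P(\cdot\mid z)$ have profile $\bar Bn^{-1/p}$.

*Proof.* Pick rows greedily, each time maximizing the increase in the mass of their pointwise maximum. These increases are nonincreasing. Let $q_n$ be the maximum of the first $\lfloor n\rfloor$ rows, with $q_n=0$ for $n<1$.

Lemma 7 bounds $|q_n|$ as required. It also shows that the next increase is at most $\bar B(\lfloor n\rfloor+1)^{-1/p}\le\bar Bn^{-1/p}$. That increase equals $\max_z|(P(\cdot\mid z)-q_n)_+|$. Convexity extends the bound to mixtures. ∎

**Lemma 9 (Dominated inputs).** Let $q$ be a measure on $\mathcal S$ and let $\kappa>0$. There is a measure $q'$ with $|q'|\le2\bar B\kappa^{1/p}(A|q|)^{1-1/p}$ such that $xP^\pi\le q'$ for every $\pi$ and every measure $x\le q$ with $|x|\le\kappa$.

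*Proof.* We use the standard comparison with independent sampling. Form a random set $Z$ by including each $(s,a)$ independently with probability $1-e^{-q(s)/\kappa}$. Let $y(s,a)=x(s)\pi(a\mid s)$. For any set $E$ of pairs, $y(E)\le\kappa$ and $y(E)\le\sum_{(s,a)\in E}q(s)$. Hence
$$\Pr(Z\cap E\ne\emptyset)\ge1-e^{-y(E)/\kappa}\ge\frac{y(E)}{2\kappa}.$$
Take $E=\{z:P(s'\mid z)>v\}$ and integrate over $v\geq 0$. This gives
$$(xP^\pi)(s')\le q'(s'):=2\kappa\,\mathbb E\max_{z\in Z}P(s'\mid z),$$
where an empty maximum is $0$. Lemma 7 and Jensen's inequality give $|q'|\le2\kappa\bar B(A|q|/\kappa)^{1-1/p}$. ∎

**Slicing.** Suppose $\mathcal Q$ has a profile $\eta$ with $\eta(n/2)\le2\eta(n)$, and with $n\eta(n)\to0$ as $n\to0$. For $x\in\mathcal Q$, define
$$x^{(n)}=(\min\{x,q_n\}-q_{n/2})_+ .$$
This is at least $\min\{x,q_n\}-\min\{x,q_{n/2}\}$, so telescoping gives
$$x\le(x-q_n)_++\sum_{l\le0}x^{(2^ln)}. \tag{3}$$
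Moreover, $x^{(n)}\le q_n$ and $|x^{(n)}|\le2\eta(n)$. By Lemma 9, a single measure dominates $x^{(n)}P^\pi$ for all $x\in\mathcal Q$ and all $\pi$, and its mass is at most
$$F(n):=4\bar B\,\eta(n)(An)^{1-1/p}. \tag{4}$$

Assume now that $p$ is not an integer, and put $c=10p/\tau$. We will use $\sum_{l\ge0}2^{-l\tau/p}\le2p/\tau$.

**Lemma 10 (Each step improves the profile).** For every integer $0\le j<p$, the family $\mathcal Q_j$ has profile
$$\eta_j(n)=(c\bar B)^jA^{j(j-1)/(2p)}n^{-j/p}.$$

*Proof.* For $j=0$, take $q_n=0$. Suppose the claim holds for $j$ and that $j+1<p$. Fix $n>0$ and set
$$E=\bar Bn^{-1/p}\eta_j(n/A)=\eta_{j+1}(n)/c .$$
Apply (3) to $x\in\mathcal Q_j$ at scale $n/A$, and then apply $P^\pi$. There are three parts to cover.

- *The slices.* We have $F(n/A)=4nE$, and $F$ is a power function with exponent $1-(j+1)/p\ge\tau/p$. So the images of all slices together are dominated by a measure of mass at most $(8p/\tau)nE$.
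- *The remainder.* It has mass at most $\eta_j(n/A)$, so its image is at most $\eta_j(n/A)$ times a mixture of rows. By Lemma 8, a measure of mass at most $nE$ covers this image up to excess mass $E$.
- *The distribution $d_0$.* Note that $E\ge n^{-(j+1)/p}$. If $n\ge1$, add $d_0$ to the covering measure at cost $1\le nE$. If $n<1$, leave it uncovered, since $1\le E$.

The total mass is at most $(8p/\tau+2)nE\le n\eta_{j+1}(n)$. Every member of $\mathcal Q_{j+1}$ has excess at most $E\le\eta_{j+1}(n)$. ∎

**Proof of Theorem 4, part 2.** Let $k=\lceil p\rceil$. Since $\mathcal Q_{k-1}\subseteq\mathcal Q_{k-2}$, the family $\mathcal Q_{k-1}$ has profile $\eta=\min\{\eta_{k-2},\eta_{k-1}\}$. The two functions cross at $n_*=(c\bar B)^pA^{k-2}$.

Below $n_*$, the function $F$ in (4) has exponent $1-(k-1)/p\ge\tau/p$. Above $n_*$, it has exponent $1-k/p\le-\tau/p$. At the crossing point,
$$F(n_*)=\frac4c(c\bar B)^pA^{(k-1)-k(k-1)/(2p)}=\frac4c(c\bar B)^pA^{\alpha(p)}.$$
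Apply (3) at $n=2^ln_*$ and let $l\to\infty$. The remainder vanishes because $\eta(n)\to0$. Therefore
$$C_k\le1+\sum_{l\in\mathbb Z}F(2^ln_*)\le1+\frac{4p}{\tau}F(n_*)\le2(c\bar B)^pA^{\alpha(p)}.$$

If $p$ is an integer, apply this bound to $p+\tau$ with $\tau=1/\ln(8A\bar B)\le1/2$. Cotype $p$ implies cotype $p+\tau$ with the same constant. The claim follows from $\alpha(p+\tau)\le\alpha(p)+\tau$ and $(A\bar B)^\tau\le e$. ∎

## B Proof of the guarantee for Rep-Back

Let $h(x,x')=\frac12\sum(\sqrt x-\sqrt{x'})^2$, and let $h_P(z)=h(P(\cdot\mid z),P^\star(\cdot\mid z))$. Let $f_n(z)\in[0,1]$ be the total variation distance between $\hat P_n(\cdot\mid z)$ and $P^\star(\cdot\mid z)$. Then $f_n^2\le2h_{\hat P_n}$.

Let $\mathcal G_{i,t}$ be the σ-field generated by the episodes before $i$ and by $z_{i,0},\dots,z_{i,t-k}$. Then $x_{i,t}:=x^{P^\star}_{i,t}$ is the law of $z_{i,t}$ given $\mathcal G_{i,t}$. Set
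$$y_i=\sum_{t<L}x_{i,t},\qquad \nu_n=\sum_{i<n}y_i .$$
The state marginal of $x_{i,t}$ lies in $\mathcal Q_k$. So there is a fixed measure $q$ with
$$y_i(s,a)\le Lq(s),\qquad |q|=C_k. \tag{5}$$

**Estimation.** Fix $P\in\mathcal M$. The product of $e^{h_P(z)}\sqrt{P(s'\mid z)/P^\star(s'\mid z)}$ over the observed transitions is a nonnegative supermartingale. Apply Ville's inequality and a union bound, and recall that $\hat P_n$ has likelihood at least that of $P^\star$. Except with probability $|\mathcal M|e^{-\beta}$,
$$\sum_{i<n}\sum_{t<L}h_{\hat P_n}(z_{i,t})\le\beta\quad\text{for all }n. \tag{6}$$

Next, for each $P$, let $Y_{i,t}=\frac1{k+1}\sum_{l=0}^kh_P(z_{i,t-l})\in[0,1]$, where terms with a negative index are omitted. Fix a residue of $t$ modulo $k$, and order the indices $(i,t)$ with that residue lexicographically. The fields $\mathcal G_{i,t}$ increase along this order, and each $Y_{i,t}$ is measurable for the next field.

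Apply Lemma 11 to each $P$ and each residue, and combine with (6). Except with further probability $k|\mathcal M|e^{-\beta}$, for all $n$,
$$\sum_{i<n}\sum_{t<L}\sum_{l=0}^k\mathbb E\big[h_P(z_{i,t-l})\mid\mathcal G_{i,t}\big]\Big|_{P=\hat P_n}\le\beta_1:=2(k+1)^2\beta. \tag{7}$$
The terms with $l=0$ give $\nu_n(f_n^2)\le2\beta_1$.

**Comparing fitted and true coverage.** Pass from $x^P_{i,t}$ to $x_{i,t}$ by replacing $P$ with $P^\star$ one transition at a time, starting from the earliest. The triangle inequality for $\sqrt h$ and Cauchy–Schwarz give
$$h(x^P_{i,t},x_{i,t})\le k\sum_{l=1}^k\mathbb E\big[h_P(z_{i,t-l})\mid\mathcal G_{i,t}\big].$$
The pointwise inequality $x\le2x'+2(\sqrt x-\sqrt{x'})^2$ gives $x(g)\le2x'(g)+4h(x,x')$ for $g$ with values in $[0,1]$. With (7), every such $g$ therefore satisfies
$$\hat\nu_n(g)\le2\nu_n(g)+4k\beta_1,\qquad \nu_n(g)\le2\hat\nu_n(g)+4k\beta_1 .$$

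Since $\lambda=8k\beta_1$, the first inequality gives $\hat\nu_n(f_n^2)\le\lambda$. So $f_n$ is a feasible bonus. The second gives $\nu_n(b_n^2)\le5\lambda/2$. Hence $g_n:=b_n+f_n$ takes values in $[0,2]$ and satisfies
$$\nu_n(g_n^2)\le6\lambda. \tag{8}$$

**Optimism.** The operator defining $\hat V_b$ is a monotone contraction. For $b=f_n$, it maps the true optimal value function to a function at least as large. So $\hat V_{f_n}$ dominates that value function, and $V^\star\le d_0(\hat V_{f_n})\le d_0(\hat V_{b_n})$.

Since $\hat V_{b_n}$ takes values in $[0,1]$,
$$\hat V_{b_n}(s)\le(r+g_n+\gamma P^\star\hat V_{b_n})(s,\pi_n(s)).$$
Unroll this for $L$ steps, and let $\mathbb E_n$ condition on the earlier episodes. We obtain
$$V^\star-V^{\pi_n}\le\gamma^L+\mathbb E_n[y_n(g_n)].$$
Apply Lemma 11 to $y_n(g_n)/(2L)$. Except with probability $e^{-\beta}$,
$$\sum_n\mathbb E_n[y_n(g_n)]\le2\sum_ny_n(g_n)+4L\beta .$$

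**Potential.** We follow Xie et al. (2023). Call $(n,z)$ *early* if $\nu_n(z)<Lq(s)$, where $z=(s,a)$, and *late* otherwise. Pairs with $q(s)=0$ contribute nothing. By (5), the early terms contribute at most $4LAC_k$ to $\sum_ny_n(g_n)$.

For a late term, $y_n(z)/\nu_n(z)\le1$, so
$$\frac{y_n(z)^2}{\nu_n(z)}\le2Lq(s)\ln\frac{\nu_{n+1}(z)}{\nu_n(z)} .$$
These terms sum to at most $2LAC_k\ln N$. By Cauchy–Schwarz and (8), the late terms contribute at most $\sqrt{12\lambda NLAC_k\ln N}$.

The failure probabilities add up to at most $\delta$. Outside them,
$$V^\star-V^{\hat\pi}\le\frac\epsilon2+\frac{8LAC_k+4L\beta}{N}+\sqrt{\frac{48\lambda LAC_k\ln N}{N}} .$$
So $N=\widetilde O(\lambda LAC_k/\epsilon^2)$ episodes suffice. Theorem 4 now gives Theorem 2. ∎

## C Proof of the lower bound

Let $D$ be the largest power of two that is at most $(B/20)^p$, and let $t=\lceil p\rceil-1$. The branching number is $J=\min\{A,\lfloor d/B^2\rfloor\}$ in case 1 and $J=A$ in case 2. Define
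$$\theta_l=J^{-l/p},\quad \theta=\prod_{l=1}^t\theta_l,\quad W=DJ^t,\quad \omega=\min\{\theta,1/H\},\quad \sigma=\frac{\omega}{\theta(A-1)} .$$
In both cases $W\theta\gtrsim\Gamma$, where $\gtrsim$ hides a constant depending on $p$. Also $\theta\ge A^{-p}$.

Put $c_0=4^{-7}/(t+1)$ and $\Delta=2\epsilon/(c_0H\omega)$. The assumption on $\epsilon$ ensures that $\Delta\le1/4$.

**The instances.** The *core* states are a start state $s_0$, a complete binary tree whose $D$ bottom nodes are called *hubs*, and two absorbing states, *good* and *bad*. There are $2D+2$ core states. Below each hub hangs a $J$-ary tree of depth $t$. Its nodes at depth $t$ are *leaves*, and there are $W$ leaves in total.

- From $s_0$, every action moves to the root of the binary tree with probability $1/H$, and otherwise stays.
- In the binary tree, the action selects a child deterministically.
- At depth $l-1$ below a hub, for $1\le l\le t$, the action selects a child. The agent reaches it with probability $\theta_l$, and otherwise moves to the hub.

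Surplus actions behave like action 1.

Each arrival at a leaf $v$ draws a fresh context $o$, and the state is $(v,o)$. A context has $m$ independent coordinates. Coordinate $j$ specifies values $\xi_j(o,a)\in\{0,\pm1\}$ for the actions $a\ge2$. At most one of these values is nonzero, and each pair of an action and a sign occurs with probability $\sigma/2$. This is possible because $(A-1)\sigma\le1$.

At a leaf, action 1 returns to the hub. Any other action is a *pull* and leads to good or bad.

The models are indexed by pairs $u=(v,j)$ of a leaf and a coordinate, so $|\mathcal M|=Wm$. Set $\xi_u(z)=\xi_j(o,a)$ if $z=((v,o),a)$ is a pull at $v$, and $\xi_u(z)=0$ otherwise. In model $u$, a pull $z$ leads to good with probability $\frac12+\Delta\xi_u(z)$. The reward is $1-\gamma$ at good, $0$ at bad, and $(1-\gamma)/2$ elsewhere.

**Normalization.** Use one coordinate for each core state and one for each node below the hubs.

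- Set $\mu(s)=2e_s$ for a core state $s$, and $\mu(v)=2\theta_le_v$ for a node $v$ at depth $l\geq 1$. For a leaf state $(v,o)$, multiply the latter by the probability of $o$.
- Set $\phi(z)=\frac12\sum_{s\text{ core}}P(s\mid z)e_s$, and add $\frac12e_v$ if $z$ selects a child $v$ below a hub.

This factorizes each model, $\mu$ is the same in all of them, and $\|\phi\|_1\le1$. For $g$ with values in $[0,1]$,
$$\Big\|\sum_s\mu(s)g(s)\Big\|_p^p\le2^p\Big(2D+2+\sum_{l=1}^tDJ^l\theta_l^p\Big)\le2^p(t+4)D\le5^pD\le(B/4)^p .$$
In case 1, the number of coordinates is at most $5DJ\le d$. In case 2, apply Lemma 12. In both cases the models are $(X,B)$-normalized.

The coordinates of a context are independent. So, for fixed coefficients $c_j$,
$$\mathbb E_o\sum_{a\ge2}\Big(\sum_jc_j\xi_j(o,a)\Big)^2\le\sum_jc_j^2, \tag{9}$$
and the same holds with $\xi_j^2-\sigma$ in place of $\xi_j$.

**A policy is good for few models.** Let $\iota$ be the time of the pull. All models agree up to that time. So the value of any policy $\pi$ in model $u$ is $\frac12+\Delta w_\pi(u)$, where
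$$w_\pi(u)=\mathbb E\big[\gamma^{\iota+1}\xi_u(z_\iota)\big]$$
and the law under the expectation does not depend on the model. A trajectory without a pull contributes $0$.

For $u=(v,j)$, consider the policy that goes to the hub above $v$ and descends repeatedly toward $v$. It pulls as soon as it finds an action with $\xi_u=1$. Three facts bound its value.

- It leaves $s_0$ within $2H$ steps with probability at least $1/2$.
- It crosses the binary tree in $\log_2D\le H$ steps.
- Each descent takes at most $t+1\le H$ steps and succeeds with probability $\omega/2$. So one of the first $\lceil H/(t+1)\rceil$ descents succeeds with probability at least $H\omega/(4(t+1))$.

On these events $\iota+1\le5H$, and $\gamma^{5H}\ge4^{-5}$. Hence $\sup_\pi w_\pi(u)\ge c_0H\omega$. By the choice of $\Delta$, every $\epsilon$-optimal policy for $u$ has $w_\pi(u)\ge c_0H\omega/2$.

On the other hand, let $(c_u)$ be any vector. Bound the contribution of the pull by the sum, over all visits to leaves, of the discounted maximum over actions. By (9), this gives $\sum_uc_uw_\pi(u)\le H\|c\|_2$. Thus $\sum_uw_\pi(u)^2\le H^2$, and
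$$\text{each policy is $\epsilon$-optimal for at most }(2/(c_0\omega))^2\text{ models.} \tag{10}$$

**Change of measure.** Set $n_1=\lfloor\ln m/(8\Delta^2)\rfloor$ and $Z=W/(\sigma\omega)$. Consider a learner that plays pairs $z_1,\dots,z_T$, with $T\le Zn_1/8$. Let $\mathbb P_u$ be the law of the interaction in model $u$, and let $\mathbb P_0$ be the law when all pulls are fair. Let $E_u$ be the event that the output is $\epsilon$-optimal for $u$.

Say that step $i$ *tests* $u$ if $\xi_u(z_i)\ne0$, and let $n_u$ be the number of tests of $u$. A test has likelihood ratio $1\pm2\Delta$ against $\mathbb P_0$. Let $\Lambda_u^i$ be the product of these ratios over those of the first $n_1$ tests of $u$ that occur before step $i$. Under $\mathbb P_0$ this is a martingale with mean $1$, and
$$\mathbb E_0(\Lambda_u^i)^2\le(1+4\Delta^2)^{n_1}\le\sqrt m. \tag{11}$$

Let $\mathbb Q_u$ have density $\Lambda_u^{T+1}$ with respect to $\mathbb P_0$. It agrees with $\mathbb P_u$ on the event $\{n_u<n_1\}$, so
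$$\mathbb P_u(E_u)\le\mathbb Q_u(E_u)+\frac{\mathbb E_{\mathbb Q_u}[n_u]}{n_1}. \tag{12}$$
By Cauchy–Schwarz, (10) and (11),
$$\frac1{Wm}\sum_u\mathbb Q_u(E_u)\le\frac2{c_0\omega}\,m^{-1/4}. \tag{13}$$

**The learner cannot focus its tests.** Each pull needs its own exit from $s_0$ and its own arrival at a leaf. The expected numbers of these are at most $T/H$ and $\theta T$. For the second bound, note that a visit to a node below a hub lasts one step. So the expected number of pulls under $\mathbb P_0$ is at most $\omega T$.

Draw independent contexts $o_1,\dots,o_T$, and use $o_i$ if step $i$ is at a leaf. Then $o_i$ is independent of the variables $\Lambda_u^i$ and of the test counts before step $i$.

Let $\bar\Lambda_v^i=\frac1m\sum_j\Lambda_{v,j}^i$. Bound each squared increment of this martingale by summing over the possible actions. By (9) and (11), its expectation is at most $4\Delta^2m^{-1/2}$. Hence
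$$\mathbb E_0|\bar\Lambda_v^i-1|\le2\Delta\sqrt T\,m^{-1/4}.$$
The same two inequalities show that
$$R_v^i:=\max_{a\ge2}\Big|\frac1m\sum_j\Lambda_{v,j}^i\big(\xi_j(o_i,a)^2-\sigma\big)\Big|$$
has expectation at most $m^{-1/4}$. Finally, for every leaf $v$,
$$\frac1m\sum_j\Lambda_{v,j}^i\,\xi_{v,j}(z_i)^2\le\sigma\,\mathbf 1\{z_i\text{ is a pull at }v\}+|\bar\Lambda_v^i-1|+R_v^i .$$
We have $\mathbb E_{\mathbb Q_u}[n_u]=\sum_i\mathbb E_0[\Lambda_u^i\xi_u(z_i)^2]$. Summing over $i$ and averaging over $v$ therefore gives
$$\frac1{Wm}\sum_u\mathbb E_{\mathbb Q_u}[n_u]\le\frac TZ+T\big(1+2\Delta\sqrt T\big)m^{-1/4}. \tag{14}$$

**Conclusion.** We have $T/n_1\le Z/8$ and $4\Delta^2T\le Z\ln m$. Combining (12), (13) and (14),
$$\frac1{Wm}\sum_u\mathbb P_u(E_u)\le\frac18+\Big(\frac2{c_0\omega}+Z\big(1+\sqrt{Z\ln m}\big)\Big)m^{-1/4}.$$
The quantities $W$, $Z$ and $1/\omega$ are bounded by polynomials in $A$, $B$ and $H$ that depend only on $p$. So, for $c$ small enough and $m\ge(ABH)^{1/c}$, the right side is at most $1/4$ and $W\le m$. The budget that we have ruled out is
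$$\frac{Zn_1}8\gtrsim\frac{W\theta(A-1)}{\omega^2}\cdot\frac{H^2\omega^2\ln m}{\epsilon^2}\gtrsim\frac{\Gamma AH^2\ln|\mathcal M|}{\epsilon^2}.$$
This proves Theorem 5. ∎

**Proof of Proposition 3.** Let $p=p(X)$. Take $n$ disjoint directed paths with $k$ edges each, and an absorbing sink. Under any action, the next edge is crossed with probability $n^{-1/p}$, and otherwise the agent moves to the sink. The last node of each path leads to the sink.

Factorize as above, with the sink as the only core state and with $\mu=0$ at the first node of each path. Then $\|\phi\|_1\le1$ and $\|\sum_s\mu(s)g(s)\|_p\le2(k+1)^{1/p}\le4$. By Lemma 12, the MDP is $(X,16)$-normalized. The ends of the paths give $C_k\ge n^{1-k/p}$, which is unbounded in $n$. ∎

## D Auxiliary lemmas

**Lemma 11.** Let $Y_i\in[0,1]$ be adapted to a filtration $(\mathcal F_i)$. With probability at least $1-e^{-\beta}$, for all $n$,
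$$\sum_{i\le n}\mathbb E[Y_i\mid\mathcal F_{i-1}]\le2\sum_{i\le n}Y_i+2\beta .$$

*Proof.* On $[0,1]$ we have $e^{-y}\le1-y/2$. So $\exp\sum_{i\le n}\big(\frac12\mathbb E[Y_i\mid\mathcal F_{i-1}]-Y_i\big)$ is a supermartingale. Apply Ville's inequality. ∎

**Lemma 12.** Let $X$ be infinite-dimensional and let $p=p(X)\in[2,\infty]$. Suppose $P$ factorizes in $\mathbb R^n$ with $\|\phi\|_1\le1$ and $\|\sum_s\mu(s)g(s)\|_p\le B_0$ for all $g:\mathcal S\to[0,1]$. Then $P$ is $(X,4B_0)$-normalized, and the new $\mu$ depends only on the old $\mu$.

*Proof.* The Maurey–Pisier theorem states that an infinite-dimensional Banach space whose infimal cotype is $p$ contains $(1+\varepsilon)$-isomorphic copies of $\ell_p^n$, for all $n$ and all $\varepsilon>0$. So there are $y_1,\dots,y_n\in X^*$ with
$$\|c\|_p\le\Big\|\sum_ic_iy_i\Big\|\le2\|c\|_p\quad\text{for all }c\in\mathbb R^n .$$

Helly's lemma states that if $|\sum_ic_ia_i|\le\|\sum_ic_iy_i\|$ for all $c$, then for each $\varepsilon>0$ some $x\in X$ has $\|x\|\le1+\varepsilon$ and $\langle y_i,x\rangle=a_i$ for all $i$. So there are $x_j\in X$ with $\|x_j\|\le2$ and $\langle y_i,x_j\rangle=\mathbf 1\{i=j\}$.

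Replace $\phi$ by $\frac12\sum_j\phi_jx_j$ and $\mu$ by $2\sum_i\mu_iy_i$. ∎

## References

- A. Agarwal, S. Kakade, A. Krishnamurthy, W. Sun (2020). FLAMBE: Structural complexity and representation learning of low rank MDPs. *NeurIPS*.
- P. Amortila, D. J. Foster, A. Krishnamurthy (2024). Scalable online exploration via coverability. arXiv:2403.06571.
- Y. Cheng, R. Huang, J. Yang, Y. Liang (2023). Improved sample complexity for reward-free reinforcement learning under low-rank MDPs. *ICLR*.
- N. Golowich, A. Moitra, D. Rohatgi (2024). Exploring and learning in sparse linear MDPs without computationally intractable oracles. *STOC*.
- R. Huang, J. Cheng (2026). Near-optimal PAC learning for low-rank MDPs. arXiv:2612.28975.
- A. Krishnamurthy, A. Agarwal, J. Langford (2016). PAC reinforcement learning with rich observations. *NeurIPS*.
- B. Maurey, G. Pisier (1976). Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach. *Studia Mathematica* 58.
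- A. Pietsch (1967). Absolut $p$-summierende Abbildungen in normierten Räumen. *Studia Mathematica* 28.
- G. Pisier (1986). Factorization of operators through $L_{p\infty}$ or $L_{p1}$ and non-commutative generalizations. *Mathematische Annalen* 276.
- M. Uehara, X. Zhang, W. Sun (2022). Representation learning for online and offline RL in low-rank MDPs. *ICLR*; arXiv:2110.04652.
- T. Xie, D. J. Foster, Y. Bai, N. Jiang, S. Kakade (2023). The role of coverage in online reinforcement learning. *ICLR*.
- Z. Yang, C. Jin, Z. Wang, M. Wang, M. I. Jordan (2020). Provably efficient reinforcement learning with kernel and neural function approximations. *NeurIPS*.
- A. Zanette, A. Lazaric, M. Kochenderfer, E. Brunskill (2020). Learning near optimal policies with low inherent Bellman error. *ICML*.
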